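\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\SSM}{\mathrm{SSM}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large The Price of Smoothing: Optimal Sample Complexity of Moreau-Smoothed Responses in Stochastic Nonsmooth Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moreau smoothing allows best-response schemes to handle stochastic games with nonsmooth costs. For $N$-player games whose smoothed costs admit a potential, Xiao and Shanbhag reach residual $\epsilon$ with about $N^2\eta^{-3}\epsilon^{-6}$ samples per player under strong convexity and $N^2\eta^{-5}\epsilon^{-6}$ under weak convexity, where $\eta$ is the smoothing parameter. We show that the true cost of a small $\eta$ is decided by the coupling between players. First, under their hypotheses, $\cO(N\eta^{-1}\epsilon^{-4})$ samples per player suffice. Second, if the coupling is Lipschitz, the dependence on $1/\eta$ becomes polylogarithmic. Third, without a bound on the coupling, the order $N\eta^{-1}\epsilon^{-4}$ is optimal in all three parameters, among dimension-free bounds for randomized algorithms with an unbiased subgradient oracle. The factor $\eta^{-1}$ is needed even for two strongly convex players whose subgradient bound, strategy radius and convexity modulus stay of constant order as $\eta\to0$. For a single player it is not needed.
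\end{abstract}

\textbf{Key words.} nonsmooth games, potential games, quasi-Nash equilibria, Moreau envelope, sample complexity, lower bounds

\section{Introduction}

We study the number of samples needed to approximate an equilibrium of a game with uncertain, nonsmooth costs. There are $N$ players. Given the rival strategies $x_{-i}$, player $i\in[N]$ solves
\[
\min_{x_i\in X_i} f_i(x_i,x_{-i}),
\]
where $X_i\subseteq\R^{n_i}$ is nonempty, closed and convex, and $X\triangleq\prod_iX_i$. The cost $f_i(\bullet,x_{-i})$ is weakly convex and is observed through sampled subgradients. The solution concept is the quasi-Nash equilibrium (QNE) \cite{PS}, at which no player has a feasible direction with negative directional derivative. For convex players this is a Nash equilibrium. Accuracy is measured through the players' Moreau envelopes with parameter $\eta>0$. A smaller $\eta$ gives a sharper certificate, and we ask what it costs.

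\subsection{Related work}

(I) \emph{Games.} Inexact best-response (BR) schemes for smooth stochastic games are analyzed under contraction in \cite{LSPS} and under potentiality in \cite{LS}. Xiao and Shanbhag \cite{XS} treat nonsmooth costs by Moreau smoothing. Under potentiality of the smoothed game, their Theorems 3.6 and 4.7 give the first two rows of Table~\ref{tab}. These are the results we improve. Their approximation theorem for weakly convex games \cite[Theorem 4.1]{XS} has error $\cO(\eta)$, which calls for small $\eta$. Xiao \cite{X} obtains $\cO(N^2\epsilon^{-4})$ samples in total for smooth potential games. For a residual based on randomized smoothing, the same paper obtains $\cO(n_{\max}^{3/2}N^3\eta^{-1}\epsilon^{-4})$, where $n_{\max}=\max_in_i$.

(II) \emph{Optimization.} For one weakly convex objective and fixed $\eta$, the rate $\epsilon^{-4}$ is due to Davis and Grimmer \cite{DG} and Davis and Drusvyatskiy \cite{DD}. Recursive regularization is due to Allen-Zhu \cite{AZ} and was applied to Moreau envelopes of convex functions in \cite{DD18}. Nearly unbiased estimates of proximal points were developed by Asi et al.\ \cite{Asi}, following Blanchet and Glynn \cite{BG}. Our upper bounds use these tools.

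(III) \emph{Lower bounds.} Arjevani et al.\ \cite{Arj} prove an $\Omega(\epsilon^{-4})$ bound for smooth stochastic minimization, using the zero-chains of Carmon et al.\ \cite{CDHS}. We borrow their random rotation and their Bernoulli oracle. For Goldstein stationarity at radius $\delta$, Cutkosky, Mehta and Orabona \cite{CMO} show that the order $\delta^{-1}\epsilon^{-3}$ is optimal when $\epsilon=\cO(\delta)$. Kornowski \cite{K} proves a first-order lower bound of the same order. These results concern general nonconvex objectives. The usual way to turn such an objective into a game with convex players is to duplicate the variable and add a penalty of order $\|x-y\|^2/\eta$. This inflates the subgradient bound as $\eta\to0$, and so does not isolate the effect of $\eta$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{\textbf{Gap:} The available guarantees for Moreau-smoothed potential games grow polynomially in $1/\eta$. They leave open whether such growth is necessary, and what the optimal powers of $N$, $\eta$ and $\epsilon$ are.}}
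\end{center}

\subsection{Outline and contributions}

Section~\ref{sec2} fixes the model, Sections~\ref{sec3}--\ref{sec5} prove the three results below, and Section~\ref{sec6} states their limits. Here $G^2$ bounds the second moment of the sampled subgradients and $\Delta$ bounds the initial potential gap.

\medskip
(I) \textbf{Arbitrary coupling.} An asynchronous proximal response scheme (\textbf{APR}) needs $\cO(NG^2\Delta\eta^{-1}\epsilon^{-4})$ samples per player. This covers the hypotheses and residuals of \cite[Theorems 3.6 and 4.7]{XS}, without compactness. It also covers games that have a potential before smoothing.

\medskip
(II) \textbf{Lipschitz coupling.} Suppose that the potential has a quadratic lower model with curvature $\kappa$, which Lipschitz coupling guarantees. Then a recursively regularized response scheme (\textbf{RRR}) replaces $\eta^{-1}$ by $\kappa$, up to logarithms. The costs may still be nonsmooth. For $\eta=\epsilon$, the weakly convex bound $N^2\epsilon^{-11}$ of \cite{XS} becomes $N\epsilon^{-5}$ in general and $\widetilde\cO(N\kappa\epsilon^{-4})$ here.

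\medskip
(III) \textbf{A matching lower bound.} Every randomized algorithm needs, on average over the players,
\[
\Omega\big(NG^2\Delta\,\min\{\kappa,\eta^{-1}\}\,\epsilon^{-4}\big)
\]
samples per player, even for strongly convex players. The admissible parameters include fixed $\eta$ and $\eta=\epsilon^s$ for every $s>0$. The hard game is built on a binary tree and is made convex for each player one scale at a time, which keeps its subgradients bounded.

\begin{table}[htb]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Players & Coupling & Samples per player\\
\midrule
MS-ABR \cite[Thm.\ 3.6]{XS} & strongly convex & arbitrary & $\approx\cO(N^2\eta^{-3}\epsilon^{-6})$\\
MS-SABR \cite[Thm.\ 4.7]{XS} & weakly convex & arbitrary & $\cO(N^2\eta^{-5}\epsilon^{-6})$\\
\midrule
\textbf{APR} (Thm.\ \ref{thmA}) & weakly convex & arbitrary & $\cO(N\eta^{-1}\epsilon^{-4})$\\
\textbf{RRR} (Thm.\ \ref{thmB}) & weakly convex & $\kappa<\infty$ & $\widetilde\cO(N\kappa\epsilon^{-4}+N\epsilon^{-2})$\\
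Lower bound (Thm.\ \ref{thmC}) & strongly convex & $\kappa\le\infty$ & $\Omega(N\min\{\kappa,\eta^{-1}\}\epsilon^{-4})$\\
\bottomrule
\end{tabular}
\caption{Sample complexity under potentiality.}\label{tab}
\end{table}

\noindent\textbf{Notation.} Norms are Euclidean, $\Pi_Y$ is the projection onto $Y$, and $\|Z\|_{L^2}\triangleq(\E\|Z\|^2)^{1/2}$. The symbol $\widetilde\cO$ hides logarithmic factors, including those in $1/\eta$. All maps are assumed measurable.

\section{Preliminaries}\label{sec2}

\subsection{Moreau envelopes, potentials and residuals}

Fix $x^0\in X$ and closed convex sets $Y_i\supseteq X_i$. Define
\[
f_i^\eta(x)\triangleq\min_{y\in Y_i}\Big\{f_i(y,x_{-i})+\tfrac1{2\eta}\|y-x_i\|^2\Big\}.
\]
A function $P:X\to\R$ is a \emph{potential} for costs $(h_i)$ if $P(y,x_{-i})-P(x)=h_i(y,x_{-i})-h_i(x)$ for all $i$, $x\in X$ and $y\in X_i$ \cite{MS}.

\medskip
\emph{Assumption $\mathrm A$.} (A1) A query by player $i$ at $x\in Y_i\times X_{-i}$ uses one fresh sample $\xi$ and returns $g_i(x,\xi)$, with $\E\|g_i(x,\xi)\|^2\le G^2$.
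(A2) For some $\rho\ge0$ with $\eta\rho\le\frac12$, the function $f_i(\bullet,x_{-i})$ is $\rho$-weakly convex on $Y_i$ with subgradient $\bar g_i(x)\triangleq\E g_i(x,\xi)$. That is,
\[
f_i(y,x_{-i})\ge f_i(x)+\ip{\bar g_i(x)}{y-x_i}-\tfrac\rho2\|y-x_i\|^2\qquad\forall y\in Y_i.
\]
(A3) There is a function $P$ with $P(x^0)-\inf_XP\le\Delta$ for which one of the following holds.
\begin{itemize}
\item[(O)] $Y_i=X_i$ for all $i$, and $P$ is a potential for the original costs $(f_i)$.
\item[(S)] $P$ is a potential for the smoothed costs $(f_i^\eta)$.
\end{itemize}

The minimizer $\widehat x_i$ in the definition of $f_i^\eta(x)$ is unique. It is standard that $f_i^\eta(\bullet,x_{-i})$ is C$^1$ and $\frac{\rho}{1-\eta\rho}$-weakly convex, hence $2\rho$-weakly convex, with gradient $F_i(x)\triangleq(x_i-\widehat x_i)/\eta$; see \cite{DD,RLP}. For $x\in X$, the residual $R(x)=(R_i(x))_{i=1}^N$ is given by
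\[
R_i(x)\triangleq\tfrac1\eta\big(x_i-\Pi_{X_i}[x_i-\eta F_i(x)]\big)=\tfrac1\eta\big(x_i-\Pi_{X_i}[\widehat x_i]\big).
\]
If $Y_i=X_i$, then $R_i(x)=F_i(x)$ is a subgradient of $f_i(\bullet,x_{-i})$ plus the indicator of $X_i$ at the point $\widehat x_i$, which lies within $\eta\|R_i(x)\|$ of $x_i$. In that case the zeros of $R$ are exactly the QNE.

\begin{remark}\label{remcompare}
The setting of \cite[Theorem 3.6]{XS} is case (S) with $Y_i=X_i$ and $\rho=0$, and its residual is $R$. The setting of \cite[Theorem 4.7]{XS} is case (S) with $Y_i=\R^{n_i}$. Its residual is the gradient mapping with a step $\gamma>\eta$, whose norm is at most $\|R\|$ because this norm is nonincreasing in the step \cite[Theorem 10.9]{Beck}.

Case (O) is not contained in (S). For example, take $f_i=\frac{\sigma_i}2x_i^2+x_1x_2$ on $[-1,1]^2$ with $\sigma_i>0$. Near the origin $F_i=(\sigma_ix_i+x_{3-i})/(1+\eta\sigma_i)$, which is not a gradient field if $\sigma_1\ne\sigma_2$. \hfill$\Box$
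\end{remark}

\subsection{A stochastic solver for proximal subproblems}

Let $Y$ be closed and convex, $c\in Y$, $a>0$, and let $g$ be a stochastic oracle. The routine $\SSM(g,Y,c,a,m)$ starts from $y_7=c$ and iterates
\[
y_{t+1}=\Pi_Y\big[y_t-\gamma_t\big(g(y_t)+a(y_t-c)\big)\big],\qquad\gamma_t=\tfrac8{a(t+1)},\qquad t=7,\dots,m+6.
\]
It returns $\bar y=\sum_{t=7}^{m+6}ty_t\big/\sum_{t=7}^{m+6}t$. This is the weighted averaging of \cite{LSB}. We need its analysis with a biased oracle and with explicit dependence on $a$.

\begin{lemma}\label{ssm}
Suppose that $\phi(y')\ge\phi(y)+\ip{v(y)}{y'-y}-\frac a4\|y'-y\|^2$ for all $y,y'\in Y$. Suppose also that $\E\|g(y)\|^2\le M^2$ and $\|\E g(y)-v(y)\|\le\beta\le M$ on $Y$. Let $y^*$ minimize $\varphi\triangleq\phi+\frac a2\|\bullet-c\|^2$ over $Y$, and let $\delta\ge32M^2/m+2\beta^2$. Then
\[
\text{(i) } a\|c-y^*\|\le2\|v(c)\|;\quad
\text{(ii) } a^2\E\|\bar y-y^*\|^2\le4\delta;\quad
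\text{(iii) } \E\phi(\bar y)\le\phi(c)-\tfrac a4\|c-y^*\|^2+\tfrac\delta a.
\]
\end{lemma}
\begin{proof}
The function $\phi+\frac a4\|\bullet\|^2$ is a supremum of affine functions on $Y$. So $\varphi$ is closed and $\frac a2$-strongly convex, and for $y\in Y$,
\begin{equation}\label{sc}
\tfrac a4\|y-y^*\|^2\le\varphi(y)-\varphi(y^*)\le\ip{v(y)+a(y-c)}{y-y^*}-\tfrac a4\|y-y^*\|^2.
\end{equation}
Taking $y=c$ gives (i), and hence $\|c-y^*\|\le4M/a$.

Since $a\gamma_t\le1$, we have $\|y_{t+1}-c\|\le(1-a\gamma_t)\|y_t-c\|+\gamma_t\|g(y_t)\|$. By induction $\|y_t-c\|_{L^2}\le M/a$, so each search direction has second moment at most $4M^2$. Put $D_t=\E\|y_t-y^*\|^2$ and $e_t=\E\varphi(y_t)-\varphi(y^*)-2\beta^2/a$. Using \eqref{sc} and $\beta r\le\frac a8r^2+2\beta^2/a$, we obtain
\[
D_{t+1}\le(1-a\gamma_t/4)D_t-2\gamma_te_t+4\gamma_t^2M^2.
\]
Multiplying by $t(t+1)$ gives $t(t+1)D_{t+1}\le(t-1)tD_t-16te_t/a+256M^2/a^2$. Summing yields $\sum_tte_t\le(42+16m)M^2/a$. As $\sum_tt=m(m+13)/2$, Jensen's inequality gives $\E\varphi(\bar y)-\varphi(y^*)\le\delta/a$. Now (ii) follows from the left side of \eqref{sc} at $\bar y$. Claim (iii) follows from the same inequality at $c$, together with $\phi\le\varphi$ and $\phi(c)=\varphi(c)$.
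\end{proof}

\section{An asynchronous BR scheme under arbitrary coupling}\label{sec3}

The schemes of \cite{XS} charge the potential linearly for the distance to the exact response. We charge it for the optimality gap or for the squared distance, as is done for optimization in \cite{DG,GLZ}. Each response can then use far fewer samples.

\begin{algorithm}[H]\caption{Asynchronous Proximal Response (\textbf{APR})}
\emph{Initialize:} Take $x^0\in X$ and sample sizes $m_0,m_1,\dots$

\emph{Iterate for $k=0,\dots,K-1$:} Draw $i\in[N]$ uniformly. Set $x^{k+1}_{-i}=x^k_{-i}$ and
\[
x_i^{k+1}=\Pi_{X_i}\big[\SSM\big(g_i(\bullet,x^k_{-i},\xi),Y_i,x_i^k,\eta^{-1},m_k\big)\big].
\]
\emph{Return:} $x^{\rm out}$, drawn uniformly from $x^0,\dots,x^{K-1}$.
\end{algorithm}

\subsection{Convergence analysis}

\begin{lemma}\label{descent}
Let Assumption $\mathrm A$ hold and let $x\in X$. In case (S), every $y\in\R^{n_i}$ satisfies
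\begin{equation}\label{inexact}
P(\Pi_{X_i}[y],x_{-i})\le P(x)-\tfrac\eta2\|R_i(x)\|^2+\tfrac1{2\eta}\|y-\widehat x_i\|^2.
\end{equation}
In both cases,
\begin{equation}\label{exact}
P(x_i-\eta R_i(x),x_{-i})\le P(x)-\tfrac\eta2\|R_i(x)\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Write $y^+=\Pi_{X_i}[y]$ and $p=\Pi_{X_i}[\widehat x_i]$. In case (S), using $\widehat x_i$ as a candidate in the definition of $f_i^\eta(y^+,x_{-i})$ gives
\[
2\eta\,[P(y^+,x_{-i})-P(x)]\le\|y^+-\widehat x_i\|^2-\|x_i-\widehat x_i\|^2.
\]
The projection inequalities give $\|x_i-\widehat x_i\|^2\ge\|p-\widehat x_i\|^2+\|x_i-p\|^2$ and $\ip{y^+-y}{y^+-p}\le0$. By the second one,
\[
\|y^+-\widehat x_i\|^2-\|p-\widehat x_i\|^2\le2\ip{y-\widehat x_i}{y^+-p}-\|y^+-p\|^2\le\|y-\widehat x_i\|^2.
\]
Since $x_i-p=\eta R_i(x)$, this proves \eqref{inexact}, and $y=\widehat x_i$ gives \eqref{exact}. In case (O), \eqref{exact} is the inequality $f_i^\eta(x)\le f_i(x)$.
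\end{proof}

\begin{theorem}[Convergence of APR]\label{rateA}
Let Assumption $\mathrm A$ hold. Then
\[
\sum_{k=0}^{K-1}\E\|R(x^k)\|^2\le\frac{4N\Delta}\eta+128NG^2\sum_{k=0}^{K-1}\frac1{m_k}.
\]
In particular, if $\sum_k1/m_k<\infty$, then $R(x^k)\to0$ almost surely.
\end{theorem}
\begin{proof}
Condition on $x^k$ and $i$. Lemma~\ref{ssm} applies to $\phi=f_i(\bullet,x^k_{-i})$ with $a=1/\eta$, $M=G$ and $\beta=0$. It yields
\[
\E[P(x^{k+1})\mid x^k,i]\le P(x^k)-b\eta\big(\|R_i(x^k)\|^2-128G^2/m_k\big).
\]
Here $b=\frac14$ in case (O), by part (iii), and $b=\frac12$ in case (S), by part (ii) and \eqref{inexact}. Average over $i$ and telescope. If $\sum_k1/m_k<\infty$, then $\sum_k\|R(x^k)\|^2$ has finite mean and is therefore finite almost surely.
\end{proof}

\subsection{Complexity analysis}

Let $S_i(\epsilon)$ denote the expected number of samples used by player $i$.

\begin{theorem}[Complexities of APR]\label{thmA}
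Let Assumption $\mathrm A$ hold and let $0<\epsilon^2\le N\min\{G^2,\Delta/\eta\}$. Take $K=\lceil8N\Delta/(\eta\epsilon^2)\rceil$ and $m_k=\lceil256NG^2/\epsilon^2\rceil$. Then $\E\|R(x^{\rm out})\|^2\le\epsilon^2$ and
\[
S_i(\epsilon)\le2313\,\frac{NG^2\Delta}{\eta\,\epsilon^4}.
\]
\end{theorem}
\begin{proof}
Divide the bound of Theorem~\ref{rateA} by $K$. Each of the two terms is then at most $\epsilon^2/2$. Moreover $S_i(\epsilon)=Km_0/N$, with $K\le9N\Delta/(\eta\epsilon^2)$ and $m_0\le257NG^2/\epsilon^2$.
\end{proof}

\begin{remark}
The gains over \cite{XS} in $N$ and $\epsilon$ come from the smaller inner sample size. The gain in $\eta$ comes in part from tracking how the error of the inner solver scales with $\eta$. The next two sections decide when the remaining factor $\eta^{-1}$ can be removed. \hfill$\Box$
\end{remark}

\section{A recursively regularized scheme under Lipschitz coupling}\label{sec4}

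Let $v\triangleq(\bar g_i)_{i=1}^N$ in case (O) and $v\triangleq(F_i)_{i=1}^N$ in case (S). By (A1) and Lemma~\ref{ssm}(i), $\|v\|\le2\sqrt NG$ on $X$.

\medskip
\emph{Assumption $\mathrm B$.} For some $\kappa>0$ and all $x,y\in X$,
\[
P(y)\ge P(x)+\ip{v(x)}{y-x}-\tfrac\kappa2\|y-x\|^2.
\]

\begin{lemma}\label{coupling}
Let Assumption $\mathrm A$ hold. Suppose that $\|v_i(x_i,x_{-i})-v_i(x_i,y_{-i})\|\le L_c\|x_{-i}-y_{-i}\|$ for all $i$ and all $x,y\in X$. Then Assumption $\mathrm B$ holds for every positive $\kappa\ge2\rho+2\sqrt NL_c$.
\end{lemma}
\begin{proof}
Let $x^{(i)}=(y_1,\dots,y_i,x_{i+1},\dots,x_N)$. Potentiality and $2\rho$-weak convexity in the $i$th block give
\begin{align*}
P(x^{(i)})-P(x^{(i-1)})&\ge\ip{v_i(x^{(i-1)})}{y_i-x_i}-\rho\|y_i-x_i\|^2\\
&\ge\ip{v_i(x)}{y_i-x_i}-L_c\|y-x\|\|y_i-x_i\|-\rho\|y_i-x_i\|^2.
\end{align*}
Sum over $i$ and use $\sum_i\|y_i-x_i\|\le\sqrt N\|y-x\|$.
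\end{proof}

\begin{remark}\label{oneplayer}
In case (S) with $Y_i=X_i$, the hypothesis of Lemma~\ref{coupling} is condition (A2) of \cite{XS}. We do not need $L_c$ to be small. For $N=1$ the hypothesis is vacuous. Assumption B can also be checked directly. For instance, consider a Cournot game $f_i=c_i(x_i)-(a-b\sum_jx_j)x_i$ with $b\ge0$ and $\kappa$-weakly convex, possibly nonsmooth $c_i$. Its potential is $\sum_ic_i(x_i)$ plus a convex quadratic, so Assumption B holds in case (O) with this $\kappa$, for every $N$ and $\eta$. \hfill$\Box$
\end{remark}

If $\eta\kappa>\frac14$, then Theorem~\ref{thmA} already gives a bound of order $NG^2\kappa\Delta\epsilon^{-4}$. So we assume $\eta\kappa\le\frac14$. The next scheme uses an estimator $g$ of $v$, constructed in Lemma~\ref{mlmc}. Since $X$ is a product, each step consists of simultaneous updates by the players of their own blocks. No player evaluates $P$.

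\begin{algorithm}[H]\caption{Recursively Regularized Response (\textbf{RRR})}
\emph{Initialize:} Take $x^0\in X$ and integers $K,J,m_1,m_2$. Put $a_s=2^{s+1}\kappa$.

\emph{Phase I:} For $k=0,\dots,K-1$, set $x^{k+1}=\SSM(g,X,x^k,a_0,m_1)$. Draw $c^0$ uniformly from $x^0,\dots,x^{K-1}$.

\emph{Phase II:} For $s=0,\dots,J-1$, set $\bar y^s=\SSM(g,X,c^s,a_s,m_2)$ and $c^{s+1}=\frac12(c^s+\bar y^s)$.

\emph{Return:} $x^{\rm out}=c^J$.
\end{algorithm}

\subsection{Convergence analysis}

For $a\ge2\kappa$ and $c\in X$, let $y_a(c)$ minimize $P+\frac a2\|\bullet-c\|^2$ over $X$, and put $d_a(c)\triangleq a(c-y_a(c))$. For large $a$, this joint quantity controls the residuals of all players at once.

\begin{lemma}\label{transfer}
Let Assumptions $\mathrm A$ and $\mathrm B$ hold with $\eta\kappa\le\frac14$. Then, for $a\ge2\kappa$ and $c\in X$,
\[
\|R(c)\|^2\le16\|d_a(c)\|^2+\frac{16N^{3/2}G}{\eta a}\|d_a(c)\|.
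\]
\end{lemma}
\begin{proof}
Write $y^*=y_a(c)$, $d=d_a(c)$ and $e=\|c-y^*\|=\|d\|/a$. The function minimized by $y^*$ is $(a-\kappa)$-strongly convex. This fact and Assumption B give, for $y\in X$,
\[
P(y)\ge P(y^*)+\ip d{y-y^*}-\tfrac\kappa2\|y-y^*\|^2,\qquad P(y^*)\ge P(c)-2\sqrt NGe-\tfrac\kappa2e^2.
\]
Now $\|y-y^*\|^2\le2\|y-c\|^2+2e^2$ and $\ip d{c-y^*}=ae^2\ge\frac32\kappa e^2$. Therefore
\[
P(y)\ge P(c)+\ip d{y-c}-\kappa\|y-c\|^2-2\sqrt NGe.
\]
Take $y=(c_i-\eta R_i(c),c_{-i})$ and compare with \eqref{exact}. Since $\eta\kappa\le\frac14$,
\[
\tfrac14\|R_i(c)\|^2\le\|d_i\|\|R_i(c)\|+\tfrac{2\sqrt NGe}\eta\le\tfrac18\|R_i(c)\|^2+2\|d_i\|^2+\tfrac{2\sqrt NGe}\eta.
\]
Rearrange and sum over $i$.
\end{proof}

\begin{lemma}\label{recursive}
Let Assumptions $\mathrm A$ and $\mathrm B$ hold. Suppose that $\E\|g\|^2\le M^2$ and $\|\E g-v\|\le\beta\le M$ on $X$. If $\delta_j\ge32M^2/m_j+2\beta^2$ for $j=1,2$, then
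\[
\|d_{a_J}(c^J)\|_{L^2}\le\sqrt{8\kappa\Delta/K+4\delta_1}+2J\sqrt{\delta_2}.
\]
\end{lemma}
\begin{proof}
Write $y^s=y_{a_s}(c^s)$ and $d^s=d_{a_s}(c^s)$. Telescoping Lemma~\ref{ssm}(iii) with $\phi=P$ over Phase I gives $\E\|d^0\|^2\le4a_0\Delta/K+4\delta_1$.

Let $\varphi_s=P+\frac{a_s}2\|\bullet-c^s\|^2$ on $X$, a closed convex function. Up to a constant, $\varphi_{s+1}=\varphi_s+\frac{a_s}2\|\bullet-\bar y^s\|^2$. Thus the proximal map of $\varphi_s/a_s$ sends $\bar y^s$ to $y^{s+1}$ and fixes $y^s$. Twice a proximal map minus the identity is nonexpansive, so
\[
\|d^{s+1}-d^s\|=a_s\|2y^{s+1}-\bar y^s-y^s\|\le a_s\|\bar y^s-y^s\|.
\]
By Lemma~\ref{ssm}(ii), the right side has $L^2$ norm at most $2\sqrt{\delta_2}$. Sum over $s$.
\end{proof}

\subsection{Complexity analysis}

In case (S), the vector $v$ cannot be sampled directly. We use the multilevel estimator of \cite{BG,Asi}.

\begin{lemma}\label{mlmc}
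Let Assumption $\mathrm A$ hold and let $0<\beta\le\sqrt NG$. Put $Q=1$ in case (O) and $Q=\lceil\log_2(128NG^2/\beta^2)\rceil$ in case (S). There is an estimator $g$ of $v$ with bias at most $\beta$ and second moment at most $M^2\triangleq768QNG^2$. It uses at most $Q$ samples per player in expectation.
\end{lemma}
\begin{proof}
In case (O), take $g=(g_i)_i$. In case (S), let $\bar y_j$ be the output of $\SSM(g_i,Y_i,x_i,\eta^{-1},2^j)$, all read from a single run, and put $F^j=(x_i-\bar y_j)/\eta$. Then $F^0=0$, and $\E\|F^j-F_i(x)\|^2\le128G^22^{-j}$ by Lemma~\ref{ssm}(ii). Independently draw $j\ge1$ with probability $2^{-j}$. Player $i$ returns $2^j(F^j-F^{j-1})$ if $j\le Q$, and $0$ otherwise.

The mean of this vector is $\E F^Q$, so its squared bias is at most $128G^22^{-Q}\le\beta^2/N$. Its second moment is $\sum_{j\le Q}2^j\E\|F^j-F^{j-1}\|^2\le768QG^2$. Its expected cost is $\sum_{j\le Q}2^{-j}2^j=Q$.
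\end{proof}

\begin{theorem}[Complexity of RRR]\label{thmB}
Let Assumptions $\mathrm A$ and $\mathrm B$ hold with $\eta\kappa\le\frac14$, and let $0<\epsilon\le\sqrt NG$. Put
\[
J=\Big\lceil\log_2\frac{5N^{3/2}G}{\eta\kappa\epsilon}\Big\rceil.
\]
With the parameters given in the proof, \textbf{RRR} achieves $\E\|R(x^{\rm out})\|^2\le\epsilon^2$ with
\[
S_i(\epsilon)=\cO\Big(Q^2NG^2\Big[\frac{\kappa\Delta}{\epsilon^4}+\frac{J^3}{\epsilon^2}\Big]\Big).
\]
Here $Q=1$ in case (O), $Q=\cO(\log(\sqrt NGJ/\epsilon))$ in case (S), and the hidden constants are absolute.
\end{theorem}
\begin{proof}
Note that $J\ge5$. Use Lemma~\ref{mlmc} with $\beta=\epsilon/(60J)$, and set
\[
\delta_1=\frac{\epsilon^2}{800},\qquad\delta_2=\frac{\delta_1}{J^2},\qquad m_j=\Big\lceil\frac{64M^2}{\delta_j}\Big\rceil,\qquad K=\Big\lceil\frac{1600\kappa\Delta}{\epsilon^2}\Big\rceil.
\]
Since $2\beta^2\le\delta_2/2$, Lemma~\ref{recursive} applies and gives $\|d_{a_J}(c^J)\|_{L^2}\le\epsilon/5$. Also $a_J\ge10N^{3/2}G/(\eta\epsilon)$. Lemma~\ref{transfer} now yields $\E\|R(c^J)\|^2\le\frac{16}{25}\epsilon^2+\frac8{25}\epsilon^2\le\epsilon^2$. Finally, $S_i(\epsilon)\le Q(Km_1+Jm_2)$.
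\end{proof}

\section{Lower bounds for stochastic strongly convex games}\label{sec5}

In this section $Y_i=X_i$, and $\kappa=\infty$ means that Assumption B is not imposed. An algorithm may be centralized and randomized. It adaptively chooses a player and a query point in $X$, and eventually returns $x^{\rm out}\in X$.

\begin{theorem}[Lower bound]\label{thmC}
For each $\alpha\in(0,\frac12)$ there are $c,C>0$ with the following property. Let $N\ge2$, $G,\Delta,\eta,\epsilon>0$ and $\kappa\in(0,\infty]$. Put $\Lambda=\min\{\kappa,\eta^{-1}\}$ and $Z=\Lambda\Delta/\epsilon^2$, and suppose that
\[
Z\ge C,\qquad\sqrt NG/\epsilon\ge CZ^\alpha.
\]
For each of the cases (O) and (S), there is a family of games satisfying Assumptions $\mathrm A$ and $\mathrm B$ for which the following hold.

(i) The sets $X_i$ are balls of radius at most $C\Delta/(\sqrt N\epsilon Z^\alpha)$. Each $f_i(\bullet,x_{-i})$ is strongly convex with modulus at least $c\,\epsilon^2Z^{2\alpha}/\Delta$.

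(ii) If an algorithm achieves $\E\|R(x^{\rm out})\|\le\epsilon$ on every game of the family, then on some game of the family
\[
\frac1N\sum_{i=1}^NS_i(\epsilon)\ge c\,\frac{NG^2\Delta\Lambda}{\epsilon^4}.
\]
\end{theorem}

When the other parameters are fixed, both hypotheses hold for all small $\epsilon$. They also allow $\eta$ to vanish with $\epsilon$.

\begin{corollary}\label{cor}
Fix $s>0$ and let $\eta=\epsilon^s$. For small $\epsilon$, two-player games require $\Omega(\eta^{-1}\epsilon^{-4})$ samples, even when $G$, $\Delta$, the strategy radius and the inverse modulus of strong convexity are bounded by a constant depending only on $s$. Consequently, a bound $\cO(\eta^{-a}\epsilon^{-b})$ for $\eta,\epsilon\in(0,1)$ whose constant depends only on these four quantities must have $a\ge1$ and $b\ge4$.
\end{corollary}
\begin{proof}
Take $N=2$, $\kappa=\infty$, $\alpha=1/(2+s)$, $\Delta=1$ and $G=C$, so that $Z^\alpha=1/\epsilon$. The last claim follows because $as+b\ge s+4$ for every $s>0$.
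\end{proof}

By Remark~\ref{oneplayer} and Theorem~\ref{thmB}, the corollary has no analogue for one player. In the rest of this section, $C$ and the numbered constants depend only on $\alpha$, and $C$ may change from line to line.

\subsection{A multiscale chain}

Fix an integer $L\ge1$. For $0\le\ell\le L$, put
\[
\theta=2^\alpha,\qquad q=2^{2\alpha-1}<1,\qquad r_\ell=2^{(1-\alpha)\ell},\qquad m_\ell=\ell+1+\theta^L2^{(\ell-L)/2}.
\]
Then $2^\ell/r_\ell=\theta^\ell$ and $2^\ell/r_\ell^2=q^\ell$. The series $\sum_k(k+1)\theta^{-k}$ and $\sum_k2^{-(1/2-\alpha)k}$ converge, and $\sum_k(k+1)^{-2}<2$. Hence
\begin{equation}\label{sums}
\sum_{\ell=0}^Lm_\ell\theta^{-\ell}\le C,\qquad q^L\sum_{\ell=0}^L\frac{r_\ell}{m_\ell}\le C,\qquad\sum_{\ell=0}^Lm_\ell^{-2}\le2.
\end{equation}
Let $A_{-1}=0$ and $A_\ell=2A_{\ell-1}+8m_\ell r_\ell$. By the first bound in \eqref{sums}, $A_\ell\le C2^\ell$.

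Fix nondecreasing C$^\infty$ functions $\Phi:\R\to[0,1]$ and $h:\R\to[0,8]$. We require that $\Phi=0$ on $(-\infty,0]$, that $\Phi=1$ on $[1,\infty)$, and that $h'$ has compact support and equals $1$ on $[-2,3]$.

Number the $T=2^{L+1}-1$ nodes of a complete binary tree of height $L$ in post-order: left subtree, right subtree, root. Let $\ell(j)$ be the height of node $j$, so that leaves have height $0$. For $z\in\R^T$, $w\in\R^d$ and $\ell=\ell(j)$, set
\[
t_j=\frac{z_j}{r_\ell},\quad s_j=\Phi(t_j-1),\quad o_j=\Phi(t_j-2),\quad b_j=m_\ell r_\ell h(t_j),\quad\chi_\ell=1-\Phi\Big(\frac{\|w\|}{r_\ell}-1\Big).
\]
For a leaf, let $V_j=\chi_0b_j$. For a node $j$ with left child $j'$ and right child $j''$, let
\begin{equation}\label{tree}
V_j=\chi_\ell\Big\{(1-s_j)\big[V_{j'}+o_{j'}V_{j''}+o_{j'}o_{j''}b_j\big]+s_j\big[2A_{\ell-1}+b_j\big]\Big\}.
\end{equation}
Finally, let $V(z,w)\triangleq V_T$. The idea is that a coordinate with $t_j\ge2$ takes over the value of its whole subtree, and only then does the next subtree open. At each node, therefore, the descendants of at most one child affect the derivatives.

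\begin{lemma}\label{chain}
The function $V$ is C$^\infty$ and has the following properties, where $\partial_j=\partial/\partial z_j$.

(i) $0\le V\le A_L$, and $V$ is nondecreasing in each $z_j$ and nonincreasing in $\|w\|$.

(ii) $\|\nabla V\|\le C\theta^L$, $\ \partial_jV\le C\theta^{\ell(j)}$, and $\|\nabla^2V\|\le C\sum_{\ell\le L:\,\|w\|\le2r_\ell}q^\ell$.

(iii) Suppose that $\|w\|\le1$, $t_T<3$, and $t_j\ge-2$ for all $j$. Then there is a set $\mathcal P$ of nodes with distinct heights, all satisfying $t_j<3$, such that $\sum_{j\in\mathcal P}\partial_jV/m_{\ell(j)}\ge1$.

(iv) Let $0\le k<T$. On the open set where $|t_j|<1$ for all $j>k$, the function $V$ does not depend on $z_{k+2},\dots,z_T$.
\end{lemma}
\begin{proof}
(i) By induction, the first bracket in \eqref{tree} is nonnegative and at most the second, which is at most $A_\ell$. Hence $0\le V_j\le A_\ell$, and $V_j$ is nondecreasing in each of $\chi_\ell,s_j,o_{j'},o_{j''},b_j,V_{j'},V_{j''}$.

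(ii) Write \eqref{tree} as $V_j=\mu'V_{j'}+\mu''V_{j''}+E_j$, where $\mu'=\chi_\ell(1-s_j)$ and $\mu''=\mu'o_{j'}$ lie in $[0,1]$. For $k=1,2$, the $k$th derivatives of $\mu'$ and $\mu''$ have norm at most $Cr_\ell^{-k}$, and that of $E_j$ has norm at most $C2^\ell r_\ell^{-k}$. If $t_{j'}\le2$, then $\mu''=0$. If $t_{j'}>2$, then $V_{j'}=\chi_{\ell-1}(2A_{\ell-2}+b_{j'})$ locally, and its $k$th derivative has norm at most $C2^\ell r_\ell^{-k}$. In either case,
\[
\|\nabla V_j\|\le\max\{\|\nabla V_{j'}\|,\|\nabla V_{j''}\|\}+C\theta^\ell.
\]
At a leaf, the first two derivatives are bounded by $C$. Summing a geometric series gives $\|\nabla V_j\|\le C\theta^\ell$. The same two cases and the product rule now give
\[
\|\nabla^2V_j\|\le\max\{\|\nabla^2V_{j'}\|,\|\nabla^2V_{j''}\|\}+C\big(\theta^\ell r_\ell^{-1}+2^\ell r_\ell^{-2}\big).
\]
The last term is of order $q^\ell$, and $V_j$ vanishes on $\{\|w\|>2r_\ell\}$. The Hessian bound follows by induction. Lastly, $z_j$ appears explicitly only in the formulas for $j$ and its parent. Higher ancestors multiply its derivative by numbers in $[0,1]$, so $\partial_jV\le C\theta^{\ell(j)}$.

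(iii) Here every $\chi_\ell$ equals $1$. We prove the claim for each $V_j$ with $t_j<3$ by induction, with $\mathcal P$ inside the subtree of $j$. For a leaf, $\partial_jV_j=m_0$. For any other node, the monotonicity in (i) gives
\[
\partial_jV_j\ge m_\ell\,[s_j+(1-s_j)o_{j'}o_{j''}].
\]
If $t_{j'},t_{j''}\ge3$, take $\mathcal P=\{j\}$. Otherwise let $k$ be the first child with $t_k<3$. The coefficient of $V_k$ in \eqref{tree} is then $1-s_j$. By monotonicity, $\partial_iV_j\ge(1-s_j)\partial_iV_k$ for every $i$ in the subtree of $k$. Adding $j$ to the set obtained for $k$ gives a sum of at least $s_j+(1-s_j)=1$.

(iv) Let $j\ge k+2$. On the given set $s_j=o_j=o_{j-1}=0$, so $z_j$ can enter only through $b_j$. If $j$ is not a leaf, its right child is $j-1$, and $b_j$ has coefficient zero in \eqref{tree}. If $j$ is a leaf, then $j-1$ is a left child and $j$ lies in the subtree of its sibling. The function attached to that sibling is multiplied by $o_{j-1}=0$.
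\end{proof}

\subsection{A game with two strongly convex players}

Let $U\in\R^{d\times T}$ have orthonormal columns $u_1,\dots,u_T$. Define
\begin{align*}
\pi(z)&=\Big(1+\sum_j\min\{z_j+r_{\ell(j)},0\}^2\Big)^{1/2},\\
\Psi(z,w)&=-V(z,w)+\pi(z)+C_1\sum_{\ell=0}^L2^\ell\sqrt{1+\|w\|^2/r_\ell^2},\\
W(x,y)&=\Psi\big(U^\top(x+y),\,x-y\big)+\tfrac\nu2\big(\|x\|^2+\|y\|^2\big).
\end{align*}
The constant $C_1\ge1$ is chosen in the next proof. We take $\nu=c_0q^L$, where $c_0\in(0,1]$ depends only on $\alpha$ and satisfies $3\nu\sum_\ell r_\ell/m_\ell\le1$. This is possible by \eqref{sums}. Note that $W$ is symmetric in $x$ and $y$.

\begin{lemma}\label{pot}
There are constants $C_1,C_2,H\ge1$, depending only on $\alpha$, such that the following hold.

(i) $W$ is $\nu$-strongly convex in $x$ and in $y$ separately.

(ii) $\nabla W$ is $H$-Lipschitz, $\|\nabla_xW-\nu x\|\le C_2\theta^L$, and $W(0,0)-\inf W\le A_L$.

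(iii) $\|\nabla W(x,y)\|\ge\frac12$ whenever $\ip{u_T}{x+y}<3r_L$.
\end{lemma}
\begin{proof}
(i) The function $\pi$ is convex. The $\ell$th summand in $\Psi$ is convex, and its Hessian is at least $5^{-3/2}q^\ell I$ where $\|w\|\le2r_\ell$. A displacement $e$ of $x$ moves $w$ by $e$, and moves $(z,w)$ by a vector of squared norm at most $2\|e\|^2$. By Lemma~\ref{chain}(ii), a large constant $C_1$ therefore offsets the negative curvature of $-V$, term by term in $\ell$.

(ii) The gradient of $\pi$ is $1$-Lipschitz and has norm at most $1$. The $\ell$th summand has gradient norm at most $\theta^\ell$ and Hessian norm at most $q^\ell$. With Lemma~\ref{chain}(ii), this shows that $\|\nabla\Psi\|\le C\theta^L$ and that $\nabla\Psi$ is $C$-Lipschitz. The gap bound holds because every term other than $-V$ is minimized at the origin.

(iii) Let $z=U^\top(x+y)$ and $w=x-y$. Suppose first that $\|w\|>1$. We have $\nabla_xW-\nabla_yW=2\nabla_w\Psi+\nu w$, and every term of $\Psi$ is nondecreasing in $\|w\|$. The term $\ell=0$ alone contributes at least $\sqrt2$ to the component of this vector along $w$. So $\|\nabla W\|\ge1$.

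Now let $\|w\|\le1$ and put
\[
\psi\triangleq\nabla_zV-\nabla\pi-\tfrac\nu2z=-\tfrac12U^\top(\nabla_xW+\nabla_yW),\qquad\text{so that}\quad\|\nabla W\|\ge\sqrt2\|\psi\|.
\]
The vector $\nabla\pi$ is nonpositive and is supported on the coordinates with $t_j<-1$. On those coordinates all three terms of $\psi$ are nonnegative. If some $t_j<-2$, it follows that $\|\psi\|\ge\|\nabla\pi\|\ge1/\sqrt2$. Otherwise Lemma~\ref{chain}(iii) gives
\[
\sum_{j\in\mathcal P}\frac{\psi_j}{m_{\ell(j)}}\ge1-\frac{3\nu}2\sum_{\ell=0}^L\frac{r_\ell}{m_\ell}\ge\frac12.
\]
By Cauchy--Schwarz and \eqref{sums}, $\|\psi\|\ge1/(2\sqrt2)$.
\end{proof}

We now define the game in normalized units. Its smoothing parameter is $\bar\eta\in(0,\eta_0]$, where $\eta_0\le1/(2H)$ is a constant fixed in Lemma~\ref{local}. Both players use the ball $\mathbb B\subset\R^d$ centered at the origin with radius $\bar D=C_2\theta^L/\nu=(C_2/c_0)r_L$. In case (O), put $\tau=0$ and $f_1=f_2=W$. In case (S), put $\tau=\bar\eta$ and
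\[
f_1(x,y)=\max_{x'\in\R^d}\Big\{W(x',y)-\tfrac1{2\tau}\|x'-x\|^2\Big\},\qquad f_2(x,y)=f_1(y,x).
\]
In the latter case $-f_1(\bullet,y)$ is a Moreau envelope of $-W(\bullet,y)$. Since $\tau H\le\frac12$, in both cases
\begin{equation}\label{implicit}
\nabla_xf_1(x,y)=\nabla_xW(x',y),\quad\text{where $x'$ is the unique solution of }\ x'=x+\tau\nabla_xW(x',y).
\end{equation}

\begin{lemma}\label{game}
Each player's cost is $\frac\nu8$-strongly convex in that player's variable. On $\mathbb B^2$, the function $W$ is a potential in the sense of (O) or (S), respectively. Moreover, $\|R(x,y)\|\ge\frac14$ at every $(x,y)\in\mathbb B^2$ with $\ip{u_T}{x+y}<3r_L$.
\end{lemma}
\begin{proof}
Fix $y$ and two values of $x$. Let $\delta x$, $\delta x'$ and $\delta g$ be the differences of $x$, $x'$ and the gradient in \eqref{implicit}. Then $\delta x=\delta x'-\tau\delta g$, so $\|\delta x\|\le2\|\delta x'\|$. Cocoercivity gives $\|\delta g\|^2\le H\ip{\delta g}{\delta x'}$. Hence
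\[
\ip{\delta g}{\delta x}\ge\tfrac12\ip{\delta g}{\delta x'}\ge\tfrac\nu2\|\delta x'\|^2\ge\tfrac\nu8\|\delta x\|^2.
\]

Let $x\in\mathbb B$. In case (S), put $\widehat x=x-\bar\eta\nabla_xW(x,y)$. By Lemma~\ref{pot}(ii), $\|\widehat x\|\le(1-\bar\eta\nu)\bar D+\bar\eta\nu\bar D=\bar D$. The solution of \eqref{implicit} at $\widehat x$ is $x$, so $\nabla_xf_1(\widehat x,y)=(x-\widehat x)/\bar\eta$. Thus $\widehat x$ is the proximal point over $\mathbb B$, and
\[
f_1^{\bar\eta}(x,y)=f_1(\widehat x,y)+\tfrac1{2\bar\eta}\|\widehat x-x\|^2=W(x,y).
\]
By symmetry, $W$ is a potential for the smoothed costs and $R=\nabla W$.

In case (O), the unconstrained proximal point satisfies $\widehat x=x-\bar\eta\nabla_xW(\widehat x,y)$. Hence $(1+\bar\eta\nu)\|\widehat x\|\le\bar D+\bar\eta\nu\bar D$, so $\widehat x\in\mathbb B$ and $R_1=\nabla_xW(\widehat x,y)$. Therefore $\|\nabla_xW(x,y)\|\le(1+\bar\eta H)\|R_1\|\le2\|R_1\|$, and likewise for the second player. In both cases Lemma~\ref{pot}(iii) finishes the proof.
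\end{proof}

\subsection{Complexity analysis}

We describe the oracle of the first player. The second is symmetric. Let $W_k$ be the function $W$ with $u_{k+1},\dots,u_T$ replaced by zero. The gradient bounds of Lemma~\ref{pot}(ii) use only $\|U\|\le1$, so they hold for $W_k$. Let $g^k(x,y)$ be the gradient given by \eqref{implicit} with $W_k$ in place of $W$. It involves only the columns $u_1,\dots,u_k$, and $g^T=\nabla_xf_1$. On $\mathbb B^2$ we have $\|g^k\|\le2\|\nabla_xW_k\|\le4C_2\theta^L$. Define
\[
k(x,y)\triangleq\max\big\{j:\ |\ip{u_j}x|>\tfrac18\ \text{ or }\ |\ip{u_j}y|>\tfrac18\big\},\qquad\max\emptyset=0.
\]

\begin{lemma}\label{local}
There is a constant $\eta_0>0$, depending only on $\alpha$, for which the following holds. If $k=k(x,y)<T$, then $g^T(x,y)=g^{k+1}(x,y)$. If in addition $k+1$ is a leaf, then $\|g^{k+1}(x,y)-g^k(x,y)\|\le C$.
\end{lemma}
\begin{proof}
The function $\Psi$ is radial in $w$ and has a $C$-Lipschitz gradient. So $\nabla_w\Psi=\zeta w$ for a scalar $\zeta$ with $|\zeta|\le C$. Let $x'$ solve \eqref{implicit} for $W_{k+1}$. For $j>k$,
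\[
\ip{u_j}{x'}=\ip{u_j}x+\tau\big[\mathbf 1_{\{j=k+1\}}\partial_j\Psi+\zeta\ip{u_j}{x'-y}+\nu\ip{u_j}{x'}\big].
\]
By Lemma~\ref{chain}(ii), $|\partial_j\Psi|\le C\theta^{\ell(j)}\le Cr_{\ell(j)}$. Consequently
\[
|\ip{u_j}{x'}|\le\tfrac18+C\tau\big(r_{\ell(j)}+|\ip{u_j}{x'}|+\tfrac18\big).
\]
Choose $\eta_0\le1/(2H)$ so that $C\eta_0\le\frac18$ in this inequality. Then $|\ip{u_j}{x'+y}|<r_{\ell(j)}$ for all $j>k$. By Lemma~\ref{chain}(iv) and the definition of $\pi$, we have $W=W_{k+1}$ near $(x',y)$. So $x'$ also solves \eqref{implicit} for $W$, which proves the first claim.

Now let $k+1$ be a leaf. At $(x',y)$, the arguments of $\Psi$ in $W_{k+1}$ and $W_k$ differ by less than $r_0=1$, and $|\partial_{k+1}\Psi|\le C$. Hence $\|\nabla_xW_{k+1}(x',y)-\nabla_xW_k(x',y)\|\le C$. The two solutions of \eqref{implicit} differ by $\tau(g^{k+1}-g^k)$. Thus $\|g^{k+1}-g^k\|\le C+\tau H\|g^{k+1}-g^k\|$, and $\tau H\le\frac12$ gives the second claim.
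\end{proof}

Let $\xi$ be a Bernoulli variable with mean $p\in(0,1]$, and call $\xi=1$ a \emph{success}. With $k=k(x,y)$, the oracle returns
\begin{equation}\label{oracle}
g_1(x,y,\xi)=\begin{cases}g^k+\frac\xi p\,(g^{k+1}-g^k),&\text{if $k<T$ and $k+1$ is a leaf},\\ g^{\min\{k+1,T\}},&\text{otherwise}.\end{cases}
\end{equation}
By Lemma~\ref{local}, it is unbiased, and its second moment is at most $C_3(\theta^{2L}+1/p)$ for a constant $C_3$.

The $N$-player game consists of $N'=\lfloor N/2\rfloor$ separate pairs, whose matrices $U$ are independent and uniformly distributed. If $N$ is odd, the remaining player has cost $\frac\nu2\|\bullet\|^2$ on $\mathbb B$ and an exact oracle. The potential is the sum of the potentials of these parts, and $x^0=0$.

\begin{lemma}\label{hard}
Let $n_*=N'2^L/(16p)$ and $d\ge T+512\bar D^2NT(n_*+1)$. If an algorithm makes at most $n_*/8$ queries in expectation on this random game, then $\E\|R(x^{\rm out})\|>\sqrt N/16$.
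\end{lemma}
\begin{proof}
If a pair has received $\iota<2^L$ successes, call its columns that precede the $(\iota+1)$st leaf \emph{exposed}. After $2^L$ successes, all its columns are exposed. Consider an auxiliary run with the same randomness, limited to $\lfloor n_*\rfloor$ queries, in which $k(x,y)$ in \eqref{oracle} is computed from the exposed columns only.

The first unexposed column of a pair always belongs to a leaf. So the auxiliary oracle uses it only on a success, which exposes it. The auxiliary history is thus a function of the algorithm's seed, the samples and the exposed columns. By induction, given these, the unexposed columns of each pair form a uniformly distributed orthonormal family in the orthogonal complement of its exposed columns.

Let $x\in\mathbb B$ be determined by that history and let $u_j$ be unexposed. By Chebyshev's inequality, $|\ip{u_j}x|>\frac18$ has conditional probability at most $64\bar D^2/(d-T)$. Take a union bound over the queries and the output, the players, and the columns of their pairs. With probability at least $\frac78$, none of these events occurs. In that case the true run and the auxiliary run coincide for $\lfloor n_*\rfloor$ queries.

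By Markov's inequality, the true run stops within $n_*$ queries with probability at least $\frac78$. Likewise, the first $\lfloor n_*\rfloor$ samples contain fewer than $N'2^L/2$ successes with probability at least $\frac78$. When all three events hold, at least $N'/2\ge N/6$ pairs end with $u_T$ unexposed, and their outputs satisfy $|\ip{u_T}{x+y}|\le\frac14$. Lemma~\ref{game} then gives
\[
\E\|R(x^{\rm out})\|\ge\tfrac58\cdot\tfrac14\sqrt{N/6}>\sqrt N/16.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmC}]
Put $\omega=16\epsilon/\sqrt N$, $\lambda=\omega/(\eta_0\Lambda)$ and $\bar\eta=\eta\omega/\lambda=\eta_0\eta\Lambda\le\eta_0$. Replace each cost $f_i$ by $\omega\lambda f_i(\bullet/\lambda)$ and each strategy set by $\lambda\mathbb B$. Smoothing the new game with $\eta$ corresponds to smoothing the normalized game with $\bar\eta$. Residuals and oracle answers are multiplied by $\omega$.

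We check the assumptions. Condition (A2) holds with $\rho=0$. In both cases $v=\nabla P$, and this map is Lipschitz with constant $H\omega/\lambda\le\Lambda\le\kappa$, so Assumption B holds. The potential gap is at most $N\omega\lambda A_L\le C_42^L\epsilon^2/\Lambda$ for a constant $C_4\ge1$. Choose $L=\lfloor\log_2(Z/C_4)\rfloor$, which is at least $1$ when $Z\ge2C_4$. Then (A3) holds.

Choose $p=2C_3\omega^2/G^2$. Since $\theta^L\le Z^\alpha$, the hypothesis $\sqrt NG/\epsilon\ge CZ^\alpha$ with $C$ large gives $p\le\theta^{-2L}\le1$. The second moment of the scaled oracle is then at most $2C_3\omega^2/p=G^2$, which is (A1).

The radius $\lambda\bar D$ is at most $C\epsilon Z^{1-\alpha}/(\sqrt N\Lambda)=C\Delta/(\sqrt N\epsilon Z^\alpha)$. The modulus of strong convexity is at least $\eta_0\Lambda\nu/8\ge c\Lambda Z^{2\alpha-1}=c\,\epsilon^2Z^{2\alpha}/\Delta$. This proves (i).

Finally, an algorithm with $\E\|R(x^{\rm out})\|\le\epsilon=\omega\sqrt N/16$ on every game also has this guarantee on the random game. By Lemma~\ref{hard}, its expected total number of queries exceeds
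\[
\frac{N'2^L}{128p}\ge c\,NZ\,\frac{NG^2}{\epsilon^2}
\]
on average, and hence on some game. Dividing by $N$ proves (ii).
\end{proof}

\section{Concluding remarks}\label{sec6}

In the parameter range of Theorem~\ref{thmC}, the sample complexity per player of Moreau-smoothed potential games is $\Theta(NG^2\Delta\eta^{-1}\epsilon^{-4})$, and strong convexity of the players does not lower it. A bound $\kappa$ on the joint negative curvature of the potential replaces $\eta^{-1}$ by $\min\{\kappa,\eta^{-1}\}$, up to logarithmic factors and an additive term $\widetilde\cO(NG^2\epsilon^{-2})$.

The lower bound is proved for $Y_i=X_i$, in high dimension, and for the oracle of Assumption A. It does not exclude faster methods in fixed dimension, or methods that reuse a sample and exploit regularity of the sampled costs. We do not claim that the logarithms in Theorem~\ref{thmB} are optimal, and we have not addressed the contraction-based schemes of \cite{XS}.

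\end{document}
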